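\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\s}{\bs{s}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Pseudorandomness Barrier to Tractable DC Decompositions for Linearly Constrained Polynomial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Pseudorandomness Barrier to Tractable DC Decompositions}
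\institute{}
\maketitle

\begin{abstract}
This paper determines how much a tractable Difference-of-Convex (DC) decomposition $f=g-h$ of a polynomial can gain, in the worst case, over the classical projective decomposition. Quality is measured by the curvature of $h$, defined as its largest midpoint gap on the feasible set. On any polytope in $\R^n$, a polynomial of fixed degree and bounded range has a decomposition with quadratic $h$ and curvature $O(n)$. For every $\varepsilon>0$, we construct polynomials of fixed degree on the box that have a decomposition of curvature $O(1)$, while every decomposition into convex polynomials of degree at most $n^{\delta}$ has curvature at least $n^{1-\varepsilon}$. Assuming that local pseudorandom generators of polynomial stretch exist, we prove the same gap for \emph{every} convex $h$ that a circuit of polynomial size can evaluate, however much time is spent on finding it. The gap carries over to the number of iterations of DCA. Finally, cubics on the box have a polynomial-time decomposition of curvature $O(\log n)$, whereas for quartics $n^{1/5-\varepsilon}$ is unattainable under the tensor PCA conjecture.
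\end{abstract}

\section{Introduction}
We consider the linearly constrained polynomial program
\begin{equation}\label{eq:POPL}
\min_{\x\in\calP} f(\x), \tag{POPL}
\end{equation}
where $f$ is a polynomial of degree $d$ in $n$ variables and $\calP$ is a polytope. The box $\calQ:=[-1,1]^n$ is the basic example. Such problems occur in portfolio selection with higher moments, in eigenvalue complementarity and in Boolean optimization (see \cite{ZN} and its references).

A standard approach writes $f=g-h$ with $g$ and $h$ convex and applies the DC algorithm (DCA), which linearizes $h$ at each iterate \cite{LP}. The decomposition is far from unique, and the flatter $h$ is, the less is lost by linearizing it. The problem of producing decompositions suited to computation goes back at least to Hiriart-Urruty \cite{HU}.

The simplest choice is the \emph{projective} decomposition, in which one component is a multiple of $\|\x\|^2$ \cite{PN}. Much work has aimed to improve on it. Bomze and Locatelli \cite{BL} studied undominated decompositions of quadratics. Ahmadi and Hall \cite{AH} computed polynomial decompositions by conic programming, and proved that exactly minimizing the average curvature over all polynomial decompositions is NP-hard. Niu \cite{Niu} introduced DC-SOS decompositions. Zhang and Niu \cite{ZN} obtained power-sum decompositions from a sparse linear system. On portfolio instances, they observed that DCA needs far fewer iterations with these than with the projective decomposition. More recently, Fatemi et al.\ \cite{FMYS} bounded the number of terms in decompositions of monomials, and Pirani \cite{Pir} related the choice of decomposition to cutting-plane approximation.

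Polynomial components need not be the best ones. Kalton, Konyagin and Vesel\'y \cite{KKV} characterized DC functions on Banach spaces by martingales. They showed that some quadratic forms on $\ell_p$, $1<p<2$, are DC without being differences of convex quadratic forms. Their separation is no obstacle to computation, since the explicit function $\|\cdot\|_p^2$ can serve as $h$. In the same spirit, Sherman \cite{She} obtained fast methods for bilinear problems over a box and a simplex from an explicit nonpolynomial regularizer. One may therefore hope that whenever a polynomial has a flat decomposition, it has a nearly as flat one that can be used in an algorithm. We show that this fails by almost the largest possible factor.

\emph{Contribution.} (i) For each $\varepsilon>0$, we construct polynomials of fixed degree and bounded range on $\calQ$ that have a DC decomposition of curvature $O(1)$, while all their decompositions into convex polynomials of degree at most $n^{\delta}$ have curvature at least $n^{1-\varepsilon}$. This is unconditional and covers the schemes of \cite{AH,Niu,ZN}. (ii) Under a standard cryptographic assumption, we prove the same gap for all convex components that can be evaluated by circuits of polynomial size. Statements (i) and (ii) form our main result, Theorem~\ref{thm:main}. The exponent cannot be improved, because a quadratic $h$ attains $O(n)$ on every polytope. (iii) We deduce a gap of $n^{1-\varepsilon}$ against $n^{\varepsilon}$ in the worst-case number of iterations of DCA. (iv) We give a polynomial-time decomposition of curvature $O(\log n)$ for cubics on $\calQ$, and show under the tensor PCA conjecture that nothing comparable exists for quartics.

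The NP-hardness result of \cite{AH} says that a best polynomial decomposition is hard to \emph{find}. Statement (ii) says that no flat decomposition of any form can be \emph{evaluated} efficiently, even after unlimited preprocessing. The proof turns a flat decomposition into a procedure that refutes random constraint satisfaction problems. Testing a decomposition along a martingale is the idea of \cite{KKV}. What we add is a martingale that passes through a hidden solution and ends at a uniformly random vertex, so that the test can be run without knowing the solution. The use of refutation and of local generators as sources of hardness follows \cite{Fei,DV}.

The paper is organized as follows. Section~\ref{sec:pre} contains the definitions and the $O(n)$ bound. Section~\ref{sec:family} constructs the polynomials and their flat decompositions. The lower bounds are proved in Section~\ref{sec:lower} and applied to DCA in Section~\ref{sec:dca}. Degrees three and four are treated in Section~\ref{sec:low}. The last section lists some open questions.

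\section{Notations and preliminaries}\label{sec:pre}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\x\circ\y$ for the entrywise product. A \emph{DC decomposition} of $f$ on $\calP$ is a pair of real-valued convex functions $g,h$ on $\calP$ with $f=g-h$. We set
\[
\osc(f):=\sup_{\calP}f-\inf_{\calP}f,\qquad
\curv(h):=\sup_{\x,\y\in\calP}\Big\{\frac{h(\x)+h(\y)}{2}-h\Big(\frac{\x+\y}{2}\Big)\Big\},
\]
and call $\curv(h)$ the \emph{curvature} of the decomposition. It does not change under affine changes of variables, or when an affine function is added to $h$. Since $|\curv(g)-\curv(h)|\le\osc(f)$, it matters little which component is measured. Unless stated otherwise, both quantities refer to $\calP=\calQ$.

The next two statements are standard, and we include their short proofs.

\begin{lemma}\label{lem:markov}
For each $d$ there is a constant $C_d$ such that, for every polytope $\calP$ and every polynomial $f$ of degree at most $d$,
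\[
|\bs{u}^{\top}\nabla^2f(\x)\bs{u}|\le C_d\osc(f),\qquad\forall \x\in\calP,\ \bs{u}\in\calP-\calP.
\]
\end{lemma}
\begin{proof}
Let $\bs{u}=\y-\y'$ with $\y,\y'\in\calP$. The bivariate polynomial
\[
q(\alpha,\beta):=f\big(\x+\alpha(\y-\x)+\beta(\y'-\x)\big)-f(\x)
\]
has degree at most $d$ and is bounded by $\osc(f)$ on the standard triangle. By equivalence of norms in finite dimension, $|(\partial_\alpha-\partial_\beta)^2q(0,0)|\le C_d\osc(f)$.
\qed\end{proof}

\begin{proposition}\label{prop:proj}
On every polytope $\calP\subset\R^n$, every polynomial $f$ of degree at most $d$ has a DC decomposition with $h$ quadratic and $\curv(h)\le C_d\,n\osc(f)/8$.
\end{proposition}
\begin{proof}
We may assume that $\calP$ is full-dimensional. By John's theorem there is a Euclidean norm $\|\cdot\|_{\mathcal E}$ whose unit ball satisfies $\mathcal E\subset\calP-\calP\subset\sqrt n\,\mathcal E$. Let $h(\x):=\frac12C_d\osc(f)\|\x\|_{\mathcal E}^2$. Then $f+h$ is convex on $\calP$ by Lemma~\ref{lem:markov}. The midpoint gap of $h$ is $\frac18C_d\osc(f)\|\x-\y\|_{\mathcal E}^2$, and $\|\x-\y\|_{\mathcal E}^2\le n$.
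\qed\end{proof}
On the box, $\mathcal E$ is a ball and this is the projective decomposition.

A Boolean circuit \emph{evaluates} $h:\calQ\to\R$ if, for each input $\x\in\{-1,0,1\}^n$, it outputs a number in binary within $2^{-8}$ of $h(\x)$. This is a weak requirement. It is met in polynomial size by any function that can be computed in polynomial time from a description of polynomial length.

A map $G:\{0,1\}^N\to\{\pm1\}^m$ is \emph{$t$-local} if each output $G_j$ depends only on a set $S_j$ of at most $t$ inputs. We extend each $G_j$ multilinearly to $[0,1]^N$, where $|G_j|\le1$ still holds. The map is \emph{$D$-wise independent} if, for uniform $\s\in\{0,1\}^N$, every nonempty product of at most $D$ distinct outputs has mean zero. A circuit \emph{refutes} $G$ if
\begin{itemize}
\item[(a)] it accepts every $\y\in\{\pm1\}^m$ such that $\langle\y,G(\s)\rangle\ge m/2$ for some $\s\in\{0,1\}^N$;
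\item[(b)] it rejects at least half of all $\y\in\{\pm1\}^m$.
\end{itemize}

\begin{assume}\label{ass:prg}
For every integer $a\ge2$, there exist $t$ and $t$-local maps $G^N:\{0,1\}^N\to\{\pm1\}^{N^a}$ with the following property. For every polynomial $p$ and all large $N$, no circuit of size $p(N)$ refutes $G^N$.
\end{assume}

Assumption~\ref{ass:prg} holds if there is a pseudorandom generator with constant locality and output length $N^{1+\gamma}$, for some $\gamma>0$, that is secure against circuits of polynomial size. Indeed, composing it a constant number of times gives output length $N^a$ with constant locality, and a refuting circuit would distinguish its output from uniform with advantage $1/2$. The existence of such generators is a standard assumption in cryptography \cite{IKOS,JLS}. The main candidate is due to Goldreich \cite{Gol}; see \cite{AL} for its analysis.

\section{A family of polynomials with flat DC decompositions}\label{sec:family}
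\subsection{Construction}
Let $G:\{0,1\}^N\to\{\pm1\}^m$ be $t$-local, where $m=LN$ for an integer $L$. Given sign vectors $\bs{\sigma}_1,\ldots,\bs{\sigma}_L\in\{\pm1\}^m$, define
\[
\varphi_b(\z,\s):=\frac1m\langle\bs{\sigma}_b\circ\z,G(\s)\rangle,\qquad \z\in\R^m,\ \s\in[0,1]^N,\ b=1,\ldots,L.
\]
The signs can be chosen so that each $\z$ makes only a few of these correlations large.

\begin{lemma}\label{lem:signs}
With probability at least $1-e^{-2m}$, independent uniform signs satisfy
\begin{equation}\label{eq:bessel}
\sum_{b=1}^L\max_{\s\in[0,1]^N}\varphi_b(\z,\s)^2\le \frac{64\|\z\|^2}{m},\qquad\forall\z\in\R^m.
\end{equation}
\end{lemma}
\begin{proof}
By multilinearity, each maximum is attained on $\{0,1\}^N$. For fixed $\s_1,\ldots,\s_L\in\{0,1\}^N$, the $L\times m$ matrix $\bs{A}$ with rows $\bs{\sigma}_b\circ G(\s_b)$ has independent uniform sign entries. For fixed unit vectors $\bs{p}$ and $\bs{q}$, Hoeffding's inequality gives $\Pr(\bs{p}^\top\bs{A}\bs{q}>4\sqrt m)\le e^{-8m}$.

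The two unit spheres have $1/4$-nets of sizes at most $9^L$ and $9^m$, and $\|\bs{A}\|$ is at most twice the maximum of $\bs{p}^\top\bs{A}\bs{q}$ over these nets \cite[Chapter 4]{Ver}. There are $2^m$ choices of $(\s_1,\ldots,\s_L)$, and $2^m9^{L+m}e^{-8m}\le e^{-2m}$. Hence, with the stated probability, $\|\bs{A}\|\le8\sqrt m$ for all choices. It remains to note that $\sum_b\varphi_b(\z,\s_b)^2=\|\bs{A}\z\|^2/m^2$.
\qed\end{proof}

Fix signs satisfying \eqref{eq:bessel}. We use $n=2m$ variables $\x=(\z,\w_1,\ldots,\w_L)$, with $\z\in\R^m$ and $\w_b\in\R^N$, and define
\begin{equation}\label{eq:fG}
f_G(\x):=-\sum_{b=1}^L\varphi_b(\z,\w_b\circ\w_b)^4 .
\end{equation}
The degree of $f_G$ is at most $8t+4$. On $\calQ$ we have $|\varphi_b|\le1$, so \eqref{eq:bessel} gives $-64\le f_G\le0$. Moreover $f_G(\bs{0})=0$ and $f_G(\bs{\sigma}_1\circ G(\bs{0}),\bs{0})\le-1$. Thus
\begin{equation}\label{eq:osc}
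1\le\osc(f_G)\le64.
\end{equation}

\subsection{A decomposition of bounded curvature}
For a given $\z$, only the few blocks with a large correlation need curvature, and we let $h$ spend it on those. Define
\[
\nu_b(\z):=\Big(\sum_{\s\in\{0,1\}^N}\varphi_b(\z,\s)^{2N}\Big)^{\frac1{2N}},\qquad
\|\bs{v}\|_\pi^2:=\sum_{i=1}^N\pi_iv_i^2,
\]
where $\pi_i:=\#\{j:i\in S_j\}/(tm)$, so that $\sum_i\pi_i\le1$. The seminorm $\nu_b(\z)$ lies between $\max_{\s}|\varphi_b(\z,\s)|$ and $\sqrt2$ times this maximum. Hence
\begin{equation}\label{eq:nu}
\sum_{b=1}^L\nu_b(\z)^2\le \frac{128\|\z\|^2}{m},\qquad\forall\z\in\R^m.
\end{equation}

\begin{proposition}\label{prop:flat}
The function
\[
h^*(\x):=2^{10}\Big(\frac{\|\z\|^2}{m}+t^2\sum_{b=1}^L\frac{\nu_b(\z)^2}{2-\|\w_b\|_\pi^2}\Big)
\]
is continuously differentiable near $\calQ$ and has the following properties:
\begin{itemize}
\item[(i)] $g^*:=f_G+h^*$ and $h^*$ are convex on $\calQ$, and $\curv(h^*)\le2^{18}t^2$;
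\item[(ii)] for an absolute constant $C\ge1$ and all $\x,\y\in\calQ$,
\[
g^*(\y)\le g^*(\x)+\langle\nabla g^*(\x),\y-\x\rangle+Ct^2N\|\y-\x\|_\infty^2 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
The square of the $\ell_{2N}$ norm is continuously differentiable, and it is smooth away from the origin. Consider a segment in $\calQ$ with direction $\bs{u}=(\bs{\zeta},\bs{v}_1,\ldots,\bs{v}_L)$, and let primes denote derivatives along it. On the segment, each $\nu_b$ vanishes identically or at no more than one point. It therefore suffices to bound second derivatives outside a finite set. Put $\kappa:=\|\bs{\zeta}\|/\sqrt m$.

We first estimate $f_G''$. Fix $b$, and let $V_j:=\sum_{i\in S_j}|v_{b,i}|$. The Cauchy--Schwarz inequality gives $\frac1m\sum_jV_j^2\le t^2\|\bs{v}_b\|_\pi^2$. On $[0,1]^N$, the first and second partial derivatives of the multilinear function $G_j$ are bounded by $2$ and $4$. Hence the first two derivatives of $G_j(\w_b\circ\w_b)$ along the segment are bounded by $4V_j$ and $16V_j^2$. With $\psi_b:=\varphi_b(\z,\w_b\circ\w_b)$ and $r_b:=\kappa+4t\|\bs{v}_b\|_\pi$, we obtain
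\[
|\psi_b'|\le r_b,\qquad|\psi_b''|\le8t\kappa\|\bs{v}_b\|_\pi+16t^2\|\bs{v}_b\|_\pi^2\le r_b^2 .
\]
Since $|\psi_b|\le1$, this gives $|(\psi_b^4)''|\le16\psi_b^2r_b^2\le32\psi_b^2(\kappa^2+16t^2\|\bs{v}_b\|_\pi^2)$. Using $\sum_b\psi_b^2\le64$ and $|\psi_b|\le\nu_b(\z)$, we get
\begin{equation}\label{eq:f2}
|f_G''|\le2^{11}\kappa^2+2^9t^2\sum_{b=1}^L\nu_b(\z)^2\|\bs{v}_b\|_\pi^2 .
\end{equation}

Next, write $\nu:=\nu_b(\z)$ and $\beta:=2-\|\w_b\|_\pi^2\in[1,2]$. Since $\beta''=-2\|\bs{v}_b\|_\pi^2$,
\begin{equation}\label{eq:persp}
\Big(\frac{\nu^2}{\beta}\Big)''=\frac2\beta\Big(\nu'-\frac{\nu\beta'}{\beta}\Big)^2+\frac{2\nu\nu''}{\beta}+\frac{2\nu^2\|\bs{v}_b\|_\pi^2}{\beta^2}.
\end{equation}
(i) As $\nu$ is convex, \eqref{eq:persp} is at least $\nu^2\|\bs{v}_b\|_\pi^2/2$. Together with \eqref{eq:f2}, this yields $(h^*)''\ge|f_G''|$, so both functions are convex. By \eqref{eq:nu}, $0\le h^*\le2^{10}(1+128t^2)\le2^{18}t^2$ on $\calQ$.

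\noindent(ii) We have $|\nu'|\le\nu_b(\bs{\zeta})$ and $|\beta'|\le2\|\bs{v}_b\|_\pi$. The usual smoothness estimate for the $\ell_{2N}$ norm gives $\nu\nu''\le(2N-1)\nu_b(\bs{\zeta})^2$. So \eqref{eq:persp} is at most $(4N+2)\nu_b(\bs{\zeta})^2+18\nu^2\|\bs{v}_b\|_\pi^2$. Both $\kappa$ and $\|\bs{v}_b\|_\pi$ are at most $\|\bs{u}\|_\infty$. Summing over $b$ and using \eqref{eq:nu} and \eqref{eq:f2}, we find $(g^*)''=O(t^2N)\|\bs{u}\|_\infty^2$.
\qed\end{proof}

Evaluating $h^*$ involves a sum over all $2^N$ inputs of $G$. The next section shows that every flat decomposition has to do comparable work, in the sense that it refutes $G$.

\section{Lower bounds for tractable DC decompositions}\label{sec:lower}
\subsection{Upper bounds on correlations from a decomposition}
Let $f_G=g-h$ be any DC decomposition on $\calQ$. Let $\bxi_1,\ldots,\bxi_L$ be independent and uniform in $\{\pm1\}^N$, and put $\bxi^{(b)}:=(\bxi_1,\ldots,\bxi_b,\bs{0},\ldots,\bs{0})$. For $\z\in\{\pm1\}^m$, define
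\begin{equation}\label{eq:R}
R_b(\z):=\E\big[h(\z,\bxi^{(b)})-h(\z,\bxi^{(b-1)})\big]+\varphi_b(\z,\bs{0})^4 .
\end{equation}
This quantity is a plain average of values of $h$, and yet it bounds a maximum over $2^N$ points.

\begin{lemma}\label{lem:key}
For every $\z\in\{\pm1\}^m$,
\begin{itemize}
\item[(i)] $R_b(\z)\ge\varphi_b(\z,\s)^4$ for all $b$ and all $\s\in\{0,1\}^N$;
\item[(ii)] $\sum_{b=1}^LR_b(\z)\le\curv(h)+64$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Condition on $\bxi_1,\ldots,\bxi_{b-1}$, and let
\[
H(\bs{v}):=h(\z,\bxi_1,\ldots,\bxi_{b-1},\bs{v},\bs{0},\ldots,\bs{0}),\qquad \bs{v}\in[-1,1]^N.
\]
The function $H$ is convex. So is $H(\bs{v})-\varphi_b(\z,\bs{v}\circ\bs{v})^4$, which differs from a restriction of $g$ by a constant.

The sequence $\bs{0},\ \s\circ\bxi_b,\ \bxi_b$ is a martingale: it reveals the signs on the support of $\s$ first, and the other signs afterwards. We apply Jensen's inequality to $H$ in the second step, and to the other convex function in the first step. Since $(\s\circ\bxi_b)\circ(\s\circ\bxi_b)=\s$, this gives
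\[
\E H(\bxi_b)-\varphi_b(\z,\s)^4\ \ge\ \E H(\s\circ\bxi_b)-\varphi_b(\z,\s)^4\ \ge\ H(\bs{0})-\varphi_b(\z,\bs{0})^4 .
\]
Averaging over $\bxi_1,\ldots,\bxi_{b-1}$ proves (i).

\noindent(ii) The expectations in \eqref{eq:R} telescope to $\E h(\z,\bxi^{(L)})-h(\z,\bs{0})$. This is at most $\curv(h)$, because $\bxi^{(L)}$ and $-\bxi^{(L)}$ have the same law. The remaining terms sum to $-f_G(\z,\bs{0})\le64$.
\qed\end{proof}

\subsection{Polynomial components}
We use the familiar fact that sparse random parities have high independence (cf.\ \cite{Sie}).

\begin{lemma}\label{lem:parity}
Let $a\ge2$, $t=4a+4$ and $N\ge3$. There is a $t$-local map $G:\{0,1\}^N\to\{\pm1\}^{N^a}$ that is $\lfloor\sqrt N/t\rfloor$-wise independent.
\end{lemma}
\begin{proof}
Let each output be $(-1)^{s_{i_1}+\cdots+s_{i_t}}$, with all indices chosen independently and uniformly. A product of $k$ outputs has mean zero unless its $kt$ indices can be matched in equal pairs. There are at most $(kt)^{kt/2}$ matchings. So for $kt\le\sqrt N$ this event has probability at most $(kt/N)^{kt/2}\le N^{-k(a+1)}$. There are at most $N^{ak}$ such products, and $\sum_{k\ge1}N^{-k}<1$.
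\qed\end{proof}

\begin{proposition}\label{prop:poly}
Let $G$ be $D$-wise independent with $D\ge4$. If $f_G=g-h$ is a DC decomposition on $\calQ$ and $h$ is a polynomial of degree at most $D$, then $\curv(h)\ge L-64$.
\end{proposition}
\begin{proof}
Each $R_b$ is a polynomial of degree at most $D$ in $\z$. Its mean for uniform $\z\in\{\pm1\}^m$ therefore equals its mean for $\z=\bs{\sigma}_b\circ G(\s)$ with uniform $\s$. At such a point $\varphi_b(\z,\s)=1$, so this mean is at least $1$ by Lemma~\ref{lem:key}(i). Summing over $b$ and applying Lemma~\ref{lem:key}(ii) gives $L\le\curv(h)+64$.
\qed\end{proof}

\subsection{Arbitrary efficiently evaluable components}
\begin{proposition}\label{prop:circuit}
Let $f_G=g-h$ be a DC decomposition on $\calQ$ with $\curv(h)\le L/128-64$. If a circuit of size $S$ evaluates $h$, then a circuit of size polynomial in $S$ and $m$ refutes $G$.
\end{proposition}
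\begin{proof}
By Lemma~\ref{lem:key}(ii), there is an index $b$ such that $R_b$ has mean at most $1/128$ on $\{\pm1\}^m$. Fix this index. Since $R_b\ge0$, Markov's inequality shows that
\begin{equation}\label{eq:no}
R_b(\bs{\sigma}_b\circ\y)\le1/64\quad\text{for at least half of all }\y\in\{\pm1\}^m .
\end{equation}
On the other hand, Lemma~\ref{lem:key}(i) gives
\begin{equation}\label{eq:yes}
R_b(\bs{\sigma}_b\circ\y)\ge1/16\quad\text{if }\langle\y,G(\s)\rangle\ge m/2\text{ for some }\s\in\{0,1\}^N.
\end{equation}

It remains to approximate $R_b$. The expectation in \eqref{eq:R} is the mean of
\[
X(\z,\bxi):=\frac{h(\z,\bxi^{(b)})+h(\z,-\bxi^{(b)})}2-\frac{h(\z,\bxi^{(b-1)})+h(\z,-\bxi^{(b-1)})}2 .
\]
Both fractions lie between $h(\z,\bs{0})$ and $h(\z,\bs{0})+\curv(h)$, so $|X|\le L$. By Hoeffding's inequality and a union bound over the $2^m$ values of $\z$, there is a list of $O(L^2m)$ samples of $\bxi$ whose empirical mean of $X$ is within $1/128$ of the true mean for every $\z$.

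We build this list, $\bs{\sigma}_b$ and $G(\bs{0})$ into the circuit. Replacing $h$ by its computed values changes $X$ by at most $2\cdot2^{-8}$. The circuit thus computes $R_b(\bs{\sigma}_b\circ\y)$ within $1/64$ for every $\y$. Let it accept when the result exceeds $5/128$. By \eqref{eq:no} and \eqref{eq:yes}, it refutes $G$.
\qed\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$. In each of the two statements below, there are constants $d$ and $K$, depending only on $\varepsilon$, and polynomials $f_n$ of degree at most $d$ in $n$ variables, for infinitely many $n$, such that $1\le\osc(f_n)\le64$ and $f_n$ has a DC decomposition on $\calQ$ of curvature at most $K$.
\begin{itemize}
\item[(i)] For some $\delta=\delta(\varepsilon)>0$, the $f_n$ can be chosen so that every DC decomposition of $f_n$ on $\calQ$ in which $h$ is a polynomial of degree at most $n^\delta$ satisfies
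\[
\curv(h)\ge n^{1-\varepsilon}.
\]
\item[(ii)] Under Assumption~\ref{ass:prg}, the $f_n$ can be chosen so that, for every polynomial $p$ and all large $n$, every DC decomposition of $f_n$ on $\calQ$ in which $h$ is evaluated by a circuit of size at most $p(n)$ satisfies
\[
\curv(h)\ge n^{1-\varepsilon}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix an integer $a>1/\varepsilon$. Set $m=N^a$, $L=N^{a-1}$ and $n=2N^a$. Then $N\le n^\varepsilon$, and $L/128-64\ge n^{1-\varepsilon}$ for large $N$. We take $f_n=f_G$ for a $t$-local map $G$, where $t$ depends only on $a$. The common assertions follow from \eqref{eq:osc} and Proposition~\ref{prop:flat}, with $d=8t+4$ and $K=2^{18}t^2$.

(i) Take $G$ from Lemma~\ref{lem:parity} and $\delta=1/(3a)$. For large $N$ we have $\lfloor\sqrt N/t\rfloor\ge\max\{4,n^\delta\}$, so Proposition~\ref{prop:poly} applies.

(ii) Take $G=G^N$ from Assumption~\ref{ass:prg}. Suppose that the bound fails for some $p$ and infinitely many $N$. Then Proposition~\ref{prop:circuit} gives refuting circuits of polynomial size for these $N$, a contradiction.
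\qed\end{proof}

\begin{remark}
In (i), the degree is $d=32a+36=O(1/\varepsilon)$. Convexity is required only on $\calQ$, and the number of terms is not restricted. In (ii), the circuit may depend on $f_n$ in any way. By Proposition~\ref{prop:proj}, the projective decomposition of $f_n$ is within a factor $O(n^\varepsilon)$ of the best one in the respective class, although its curvature is at least $n^{1-\varepsilon}/K$ times the true optimum.
\end{remark}

\begin{remark}
The bounds also apply to any kernel $h$ relative to which $f_n$ is smooth in the sense of \cite{BBT}, with $h\pm f_n$ convex. They survive approximation as well. If only $|f_n-(g-h)|\le\eta$ holds on $\calQ$, then Lemma~\ref{lem:key}(i) loses $2\eta$ and $R_b$ remains nonnegative. For $\eta\le2^{-9}$ the proofs then go through with $L$ replaced by $(1-2\eta)L$ in Proposition~\ref{prop:poly}.
\end{remark}

\section{Consequences for the number of iterations of DCA}\label{sec:dca}
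One decomposition of $f$ on $\calQ$ serves all the problems $\min_{\calP}(f+\ell)$, where $\calP\subset\calQ$ is a polytope and $\ell$ is linear. For continuously differentiable $h$, DCA computes
\[
\x^{k+1}\in\argmin_{\x\in\calP}\{g(\x)+\ell(\x)-\langle\nabla h(\x^k),\x\rangle\}.
\]
Let $\Omega$ be the oscillation of $f+\ell$ on $\calP$. We call $\x\in\calP$ \emph{$\eta$-stationary} if
\[
\gap(\x):=\max_{\y\in\calP}\langle\nabla(f+\ell)(\x),\x-\y\rangle<\eta\,\Omega .
\]
The next lemma shows that curvature limits the speed of DCA on this class of problems.

\begin{lemma}\label{lem:slow}
Let $f$ have degree at most $d$ and $\osc(f)\le64$. Let $f=g-h$ be a DC decomposition on $\calQ$ with $h$ continuously differentiable and $\curv(h)>0$. Then there are a segment $\calP\subset\calQ$, a linear function $\ell$ with $\Omega\ge1$, and $\x^0\in\calP$ such that no iterate with $k<\curv(h)/(96d^2)$ is $\frac16$-stationary.
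\end{lemma}
\begin{proof}
Let $\calP$ be a segment attaining $\curv(h)$, parametrized by $\tau\in[-1,1]$. Let $F$ and $H$ be the restrictions of $f$ and $h$. By convexity,
\[
H'(1)-H'(-1)\ge H(1)+H(-1)-2H(0)=2\curv(h).
\]
After reversing the segment if necessary, we have $H'(0)-H'(-1)\ge\curv(h)$.

Markov's inequality for polynomials gives $|F'|\le B:=32d^2$. Choose $\ell$ with slope $-2B$ in $\tau$. The slope of the objective then lies in $[-3B,-B]$, so $2B\le\Omega\le6B$. Start at $\tau_0=-1$. If $\tau_k<1$, the objective of the subproblem has negative slope at $\tau_k$. Hence $\tau_{k+1}>\tau_k$, and this slope is nonpositive at $\tau_{k+1}$. This means that $H'(\tau_{k+1})-H'(\tau_k)\le3B$.

As long as $3Bk<\curv(h)$, we thus have $H'(\tau_k)<H'(0)$, so $\tau_k<0$. The gap at such a point is at least $B\ge\Omega/6$.
\qed\end{proof}

\begin{theorem}\label{thm:dca}
Let $f_n$ be as in Theorem~\ref{thm:main}(i) or (ii).
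\begin{itemize}
\item[(i)] For every continuously differentiable $h$ in the corresponding class, there are $\calP$, $\ell$ with $\Omega\ge1$, and $\x^0$ for which DCA needs at least $n^{1-\varepsilon}/(96d^2)$ iterations to reach a $\frac16$-stationary point.
\item[(ii)] With $h=h^*$, for all $\calP$ and $\ell$ with $\Omega\ge1$, all $\x^0\in\calP$ and all $\eta\in(0,1]$, DCA reaches an $\eta$-stationary point within $O(n^\varepsilon/\eta^2)$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:slow}. For (ii), let $M:=4Ct^2N$ with $C$ from Proposition~\ref{prop:flat}(ii), and let $\y$ attain $\gap(\x^k)$. Compare $\x^{k+1}$ with $\x^k+\tau(\y-\x^k)$ in the subproblem, and use the convexity of $h^*$. This shows that the objective decreases by at least $\tau\gap(\x^k)-M\tau^2$ for each $\tau\in[0,1]$. If $\gap(\x^k)\ge\eta\Omega$, the choice $\tau=\eta/(2M)$ gives a decrease of at least $\eta^2\Omega/(4M)$. This can happen at most $4M/\eta^2$ times, and $N\le n^\varepsilon$.
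\qed\end{proof}

\begin{remark}
Part (ii) also holds for the boosted DCA with exact line search of \cite{ZN}, since the line search only lowers the objective. Part (i) concerns DCA without line search, with a decomposition that is fixed before $\calP$ and $\ell$ are chosen.
\end{remark}

\section{Polynomials of degree three and four}\label{sec:low}
Theorem~\ref{thm:main} uses a large constant degree. We now locate the degree at which flat decompositions become hard to compute from the coefficients of $f$.

\subsection{A polynomial-time decomposition for cubics}
Let $f$ be nonconstant of degree at most three, and let $n\ge2$. Define $\mu$ so that $n\mu$ is the largest absolute value of a nonconstant coefficient of $f$. Set
\[
\Psi(\x,\bs{\lambda}):=\sum_{i=1}^n\Big(\lambda_ix_i^2+4\lambda_i\log\frac{\lambda_i}{\mu}\Big),
\]
with $0\log0=0$, and
\begin{equation}\label{eq:cubic}
h(\x):=\min\{\Psi(\x,\bs{\lambda}):\bs{\lambda}\ge\bs{0},\ \Diag(\bs{\lambda})+\nabla^2f(\x)\succeq0\}.
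\end{equation}
This is a diagonal shift as in the $\alpha$BB method \cite{ADFN}, except that the shift depends on $\x$. The coupling of $\lambda_ix_i^2$ with an entropy term is borrowed from \cite{She}.

\begin{proposition}\label{prop:cubic}
The functions $h$ and $f+h$ are convex on $\calQ$, and $\curv(h)=O(\log n)\osc(f)$. For rational data, $h(\x)$ can be computed to any accuracy in polynomial time.
\end{proposition}
\begin{proof}
Since $\nabla^2f$ is affine, the feasible pairs $(\x,\bs{\lambda})$ with $\x\in\calQ$ form a convex set. Along a segment in this set with direction $(\bs{u},\bs{v})$,
\[
\Psi''=\sum_i\Big(2\lambda_iu_i^2+4x_iu_iv_i+\frac{4v_i^2}{\lambda_i}\Big)\ge\sum_i\lambda_iu_i^2\ge\max\{0,-\bs{u}^\top\nabla^2f(\x)\bs{u}\}.
\]
Here we omit the coordinates $\lambda_i$ that vanish inside the segment, as they vanish on all of it. Thus $\Psi$ and $\Psi+f$ are jointly convex, and minimizing over $\bs{\lambda}$ preserves convexity.

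By semidefinite duality, the least value of $\sum_i\lambda_i$ over the feasible $\bs{\lambda}$ is
\[
\max\{-\langle\nabla^2f(\x),\bs{X}\rangle:\bs{X}\succeq0,\ X_{ii}\le1\ \forall i\}.
\]
Grothendieck's inequality \cite{Pis} bounds this by an absolute constant times $\max_{\y,\y'\in\calQ}\y^\top\nabla^2f(\x)\y'$. By Lemma~\ref{lem:markov} and polarization, it is $O(\osc(f))$. Since $f$ has $O(n^3)$ monomials, $\osc(f)=O(n^4\mu)$. Hence $h\le O(\log n)\osc(f)$.

Each monomial involves at most three variables. Setting the other variables to zero and using equivalence of norms gives $n\mu=O(\osc(f))$. Hence $h\ge-4n\mu/e\ge-O(\osc(f))$, which proves the curvature bound.

Finally, \eqref{eq:cubic} is a convex program with one linear matrix inequality. Its minimizers have norm at most $\mu n^{O(1)}$ by the bounds above. A ball of this size contains a feasible ball of radius $\mu$, so the ellipsoid method applies.
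\qed\end{proof}

\subsection{Hardness for quartics}
We use the following form of the tensor PCA conjecture \cite{MR}. Evidence for it can be found in \cite{HSS,BB}.

\begin{assume}\label{ass:pca}
Let $\gamma>0$ and $\theta=N^{-3/4-\gamma}$. Let $\bs{W}\in\R^{N\times N\times N}$ have independent standard normal entries, and let $\bs{a},\bs{a}',\bs{a}''$ be independent and uniform in $\{\pm1\}^N$. No randomized polynomial-time algorithm distinguishes $\bs{W}$ from $\bs{W}+\theta\,\bs{a}\otimes\bs{a}'\otimes\bs{a}''$ with advantage bounded away from zero.
\end{assume}

\begin{theorem}\label{thm:quartic}
Under Assumption~\ref{ass:pca}, for no $\varepsilon\in(0,1/5)$ is there a polynomial-time algorithm that, given a rational quartic $f$ with $\osc(f)\le9$, evaluates to any fixed accuracy the component $h$ of a DC decomposition of $f$ on $\calQ$ with $\curv(h)=O(n^{1/5-\varepsilon})$.
\end{theorem}
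\begin{proof}
Suppose that such an algorithm exists. Take $\gamma=\varepsilon$, $L=\lfloor\theta N\rfloor$ and $n=4NL$, so that $n^{1/5-\varepsilon}=o(L)$.

Given a tensor $\bs{Y}$ to be tested, draw $b\in\{1,\ldots,L\}$, a slot $j\in\{1,2,3,4\}$ and $\bs{a}\in\{\pm1\}^N$ uniformly. Form a tensor $\bs{T}_b$ of order four whose contraction with $\bs{a}/\sqrt N$ in slot $j$ is $\bs{Y}$, and whose components orthogonal to $\bs{a}$ in that slot are new standard normals. For $c\ne b$, let $\bs{T}_c$ be a standard normal tensor of order four. Put
\[
f(\x):=\frac{1}{\theta N^{7/2}}\sum_{c=1}^L\bs{T}_c(\x_c^1,\x_c^2,\x_c^3,\x_c^4),\qquad\x_c^i\in[-1,1]^N,
\]
and round the coefficients so that $f$ changes by $o(1)$ on $\calQ$.

In the null case, all the $\bs{T}_c$ are standard normal and independent of $(b,j,\bs{a})$. In the planted case, $\bs{T}_b$ is a standard normal tensor plus $\theta N^{-1/2}\bs{a}^1\otimes\cdots\otimes\bs{a}^4$, where $\bs{a}^j=\bs{a}$, and $j$ is independent of $b$, the tensors and the four factors. By a union bound over the vertices, with probability $1-o(1)$ every standard normal tensor involved is bounded by $3N^{5/2}$ on the box. Each then contributes at most $3/L$ to $|f|$, so $\osc(f)\le9$ in both cases.

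Let $\bs{\omega}_b\in\R^{4N}$ equal $\bs{a}$ in slot $j$ and zero elsewhere. For $c\ne b$, let $\bs{\omega}_c$ be independent with the same law. Define the convex function
\[
H(\bs{v}):=\E\,h(\bs{\omega}_1,\ldots,\bs{\omega}_{b-1},\bs{v},\bs{0},\ldots,\bs{0}),
\]
and let $\Delta:=\frac12H(\bs{\omega}_b)+\frac12H(-\bs{\omega}_b)-H(\bs{0})$. This is the mean of a quantity in $[0,\curv(h)]$, so sampling estimates it to any fixed accuracy in polynomial time.

In the null case, the mean of $\Delta$ over $(b,j,\bs{a})$ telescopes as in Lemma~\ref{lem:key}(ii), and is at most $\curv(h)/L=o(1)$. So $\Delta\to0$ in probability.

In the planted case, let $\bs{v}:=\frac14(-\bs{a}^1,\bs{a}^2,\bs{a}^3,\bs{a}^4)$. By convexity of $H$, the mean of $\Delta$ over the four values of $j$ is at least $\frac12H(\bs{v})+\frac12H(-\bs{v})-H(\bs{0})$. The $b$-th summand of $f$ equals $-4^{-4}+o(1)$ at $\pm\bs{v}$ and vanishes at $\bs{0}$. By convexity of $f+h$, the last expression is therefore at least $4^{-4}-o(1)$. Hence $\Delta\ge2^{-9}$ with probability at least $1/4-o(1)$. This contradicts Assumption~\ref{ass:pca}.
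\qed\end{proof}

\section{Conclusions and future work}
In this paper, we compared three kinds of DC decompositions of polynomials of fixed degree and bounded range. A quadratic component always achieves curvature $O(n)$. On the polynomials \eqref{eq:fG}, an unrestricted component achieves $O(1)$. On the same polynomials, components of degree at most $n^\delta$ cannot go below $n^{1-\varepsilon}$ when $G$ is a sparse parity map, and no efficiently evaluable component can when $G$ satisfies Assumption~\ref{ass:prg}. These are worst-case statements, and they do not conflict with the gains observed in \cite{ZN}. They show that a general guarantee for such gains has to rely on low degree or on further structure of the problem.

Several questions remain. First, we do not know the best exponent of $n$ for each fixed degree. In particular, Theorem~\ref{thm:quartic} leaves open whether quartics have flat decompositions that can be evaluated efficiently after unlimited preprocessing. Second, it would be desirable to replace Assumption~\ref{ass:prg} by a worst-case assumption such as $\mathrm{NP}\not\subset\mathrm{P/poly}$. Third, we do not know whether the iteration bound of Theorem~\ref{thm:dca}(i) persists under an exact line search.

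\end{document}
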